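\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}

\title{Equipping the gradient method with stable quadratic termination in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Dai and Liu showed that a stepsize built from Barzilai-Borwein (BB) stepsizes makes the gradient method terminate on two dimensional quadratics. We replace termination by an inequality that holds in every dimension and for nonquadratic functions. A single stepsize rule, using neither a line search nor the Hessian, ensures for all $d$ simultaneously that the gradient after $2d$ steps is at most an explicit multiple of the residual after $d$ steps of the minimal residual method, plus a term measuring the departure from a quadratic. Nothing is assumed about eigenvalue gaps, the starting point or the conditioning of the gradient history. For a smooth strongly convex function of $n$ variables with Lipschitz Hessian, this gives $2n$-step convergence of order $3/2$ from BB stepsizes alone, and $2n$-step quadratic convergence if gradients are stored. The number $2n$, the order two and the dependence of the explicit multiple on the condition number are shown to be optimal for deterministic stepsize rules. With restarts, the method with stored gradients reaches accuracy $\tau$ in $2n\log_2\log(1/\tau)+O(1)$ iterations, which is asymptotically within a factor of two of the best possible with bounded stepsizes.
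\end{abstract}

\noindent\textbf{Key words.} Barzilai-Borwein method, quadratic termination property, harmonic Ritz values, quadratic convergence, lower bounds

\smallskip
\noindent\textbf{AMS subject classifications.} 90C20, 90C25, 90C30

\section{Introduction}\label{intro}

Given a smooth function $f:\R^n\to\R$ and a point $x_0$, a gradient method generates
\begin{equation}\label{iter}
x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k).
\end{equation}
With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the stepsizes of Barzilai and Borwein (BB) \cite{BB} are
\begin{equation}\label{bb}
\alpha_{k+1}^{BB1}=\frac{s_k\tr s_k}{s_k\tr y_k},\qquad
\alpha_{k+1}^{BB2}=\frac{s_k\tr y_k}{y_k\tr y_k}.
\end{equation}
Many later stepsizes were found by asking for finite termination on strictly convex quadratics. Yuan \cite{Yuan} achieved this for $n=2$ with the help of exact line searches. Huang, Dai and Liu \cite{HDL} gave a general mechanism for $n=2$ and obtained from it a terminating stepsize that is a function of BB stepsizes. The case $n=3$ was treated by the same authors \cite{HDL3} and by Xie et al.\ \cite{XLSY}. Exact termination is in fact available for every $n$. Fletcher's limited memory steepest descent (LMSD) method \cite{Fletcher} with full memory terminates within $2n$ steps, and Zhou, Gu and Yuan \cite{ZGY} place it in a common framework with \cite{HDL}, in which its Ritz values are recovered from inner products of consecutive gradients. For shorter memory, LMSD converges $R$-linearly \cite{CG,YY}, and Gu \cite{Gu} proves that a cyclic Ritz method converges superlinearly from almost every starting point. The BB method itself fails to converge superlinearly on an open set of problems for each $n\ge4$ \cite{LJH}.

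The results just quoted concern exact quadratics, and the termination theorems also require the number of eigenvalues to be at most the number for which the stepsize was designed. The stepsizes, however, are used on nonquadratic problems of large dimension. Continuity gives no uniform estimate there. The formula in \cite{HDL} divides by $\alpha_{k-1}^{BB1}-\alpha_k^{BB1}$, and a Ritz extraction inverts the Gram matrix of past gradients, which may be arbitrarily close to singular.

In this paper we prove a stable form of quadratic termination. Fix $0<\mu<L$ and put $\kappa=L/\mu$. Let $\F$ be the class of $C^2$ functions with $\mu I\preceq\nabla^2f\preceq LI$, and let $\F_M$ consist of those whose Hessian is $M$-Lipschitz. Norms of vectors are Euclidean. Write
\[
\rho_d(A,g)=\min\{\|p(A)g\|:\ \deg p\le d,\ p(0)=1\}
\]
for the residual norm after $d$ steps of the minimal residual method. We construct one stepsize rule, independent of $d$ and $n$, such that for every $f\in\F$, every symmetric $A$ with spectrum in $[\mu,L]$ and \emph{every} $d\ge1$,
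\begin{equation}\label{main}
\|g_{2d}\|\le K_d\,\rho_d(A,g_0)+C\varepsilon^{\gamma}\|g_0\|,
\qquad K_d=\sqrt{2^d(2d-1)}\;\frac{(\kappa-1)^d}{\kappa}.
\end{equation}
Here $C$ depends only on $d$ and $\kappa$, and
\begin{equation}\label{defect}
\varepsilon=\max_{0\le j<2d}\|y_j-As_j\|/\|g_0\|
\end{equation}
is the error in the secant equations. The exponent is $\gamma=1/2$ if the rule sees only BB stepsizes, and $\gamma=1$ if it stores gradients as LMSD does.

Finite termination in any dimension is the case in which both terms on the right of \eqref{main} vanish. Taking for $A$ the Hessian at the minimizer gives $\|g_{2n}\|=O(\|g_0\|^{1+\gamma})$ on $\F_M$, uniformly in the starting point. For $\gamma=1$ this is a counterpart of the $n$-step quadratic convergence of restarted conjugate gradients with exact line searches \cite{Cohen}. We know of no earlier estimate of this kind for the iteration \eqref{iter} in general dimension. To our knowledge, the validity of \eqref{main} for all $d$ along one trajectory is new even for quadratics.

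Several ingredients are borrowed. Recovering moments from inner products of residuals goes back at least to Golub and Kent \cite{GK}, and we use the triangular system of \cite{ZGY}. Harmonic Ritz values serve as inverse stepsizes in \cite{Fletcher}. Single Ritz values are selected by means of estimated components in \cite{GD,ZGY}, and Leja points give a related greedy choice of stepsizes \cite{Reichel}. Our averaging step is the rank one case of volume sampling \cite{DRVW}, made deterministic by the method of conditional expectations \cite{Raghavan}. The new idea is to control all the overlapping windows $\alpha_d,\dots,\alpha_{2d-1}$ at once, through one polynomial that can be used to correct each of them.

Section \ref{secmech} develops the mechanism and the stepsize and proves \eqref{main}. Section \ref{secunc} applies them to quadratic and to general unconstrained optimization. Section \ref{seclow} proves the lower bounds, and Section \ref{secend} discusses what remains open.

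\section{A mechanism and a stepsize for stable termination}\label{secmech}

Unless stated otherwise, the stepsizes in this section lie in $[1/L,1/\mu]$. Then
\begin{equation}\label{factor}
|1-\alpha_j\lambda|\le\kappa-1\qquad\text{for }\lambda\in[\mu,L].
\end{equation}
We assume $g_0\ne0$. If some $g_k$ vanishes, all later iterates are taken equal to $x_k$.

\subsection{A mechanism based on overlapping windows}

Put
\[
W_{d,k}(\lambda)=\prod_{j=d}^{k-1}(1-\alpha_j\lambda),\qquad p_k=W_{0,k},
\]
with empty products equal to one. For a probability measure $\nu$ on $[\mu,L]$, let $\|P\|_\nu^2=\int P^2\,d\nu$. The spectral measure $\sigma$ of a symmetric matrix $A$ at $g_0/\|g_0\|$ satisfies $\|P\|_\sigma=\|P(A)g_0\|/\|g_0\|$.

On a quadratic with Hessian $A$ we have $g_{2d}=p_d(A)W_{d,2d}(A)g_0$. We therefore want $\|W_{d,2d}\|_\sigma$ to be comparable to $\rho_d(A,g_0)/\|g_0\|$. To follow this polynomial while its factors are being chosen, define for $1\le d\le k\le2d$
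\[
\QQ_{d,k}=\{W_{d,k}\,q:\ \deg q\le2d-k,\ q(0)=1\},\qquad
E_{d,k}(\nu)=\min_{P\in\QQ_{d,k}}\|P\|_\nu .
\]
Thus $E_{d,k}$ is the best value still attainable once $\alpha_d,\dots,\alpha_{k-1}$ are fixed. In particular,
\begin{equation}\label{ends}
E_{d,d}(\sigma)=\rho_d(A,g_0)/\|g_0\|,\qquad E_{d,2d}(\sigma)=\|W_{d,2d}\|_\sigma .
\end{equation}
Let $\PP_d$ be the set of products $\prod_{i=1}^d(1-\beta_i\lambda)$ with all $\beta_i\in[1/L,1/\mu]$.

\begin{lemma}\label{lemroots}
The minimum defining $E_{d,k}(\nu)$ is attained in $\QQ_{d,k}\cap\PP_d$.
\end{lemma}
\begin{proof}
Write $q=\prod_{i=1}^{2d-k}(1-\beta_i\lambda)$ with complex $\beta_i$, possibly zero. Since $|1-\beta\lambda|=\lambda|\lambda^{-1}-\beta|$, replacing each $\beta_i$ by the nearest point of the segment $[1/L,1/\mu]$ does not increase $|q|$ on $[\mu,L]$. The resulting polynomials form a compact set.
\end{proof}

The candidates for $1/\alpha_k$ will be quadrature nodes. The Gauss rule for the measure $\lambda\,d\nu$ with $\min\{k,|\operatorname{supp}\nu|\}$ nodes is exact up to degree $2k-1$. Its node set $Z$ lies in the convex hull of $\operatorname{supp}\nu$, its weights are positive, and it is determined by the moments of $\nu$ of order at most $2k$; see \cite{GM}. Write the weight at $z$ as $zw_z$ and put $w_0=1-\sum_{z\in Z}w_z$. Applying the rule to $(P(\lambda)-P(0))/\lambda$ gives
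\begin{equation}\label{radau}
\int P\,d\nu=w_0P(0)+\sum_{z\in Z}w_zP(z)\qquad\text{whenever }\deg P\le2k.
\end{equation}
The choice $P=\prod_{z\in Z}(1-\lambda/z)^2$ shows that $w_0\ge0$. For $\nu=\sigma$, the nodes are the harmonic Ritz values.

The difficulty is that $\alpha_k$ enters $W_{d,2d}$ for every $d$ in
\[
D_k=\{d\in\mathbb{N}:\ k/2<d\le k\},
\]
and the optimal polynomials of these windows need not have a common root. We shall move them all along the same polynomial,
\begin{equation}\label{pivot}
R_k(\lambda)=\lambda\,W_{m,k}(\lambda),\qquad m=\lfloor k/2\rfloor+1 .
\end{equation}
Let $Z^+=\{z\in Z:R_k(z)\ne0\}$ if this set is nonempty, and $Z^+=Z$ otherwise. For $d\in D_k$ let $P_{d,k}$ attain $E_{d,k}(\nu)$. For $z\in Z^+$ define the loss
\begin{equation}\label{loss}
\ell_{d,k}(z)=1+\frac{P_{d,k}(z)^2\,\|R_k\|_\nu^2}{R_k(z)^2\,\|P_{d,k}\|_\nu^2},
\end{equation}
with $\ell_{d,k}(z)=1$ if $\|P_{d,k}\|_\nu=0$. Only moments of order at most $2k$ enter these definitions.

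\begin{theorem}\label{thstep}
Let $k\ge1$. The losses are well defined, and for each $z\in Z^+$ the choice $\alpha_k=1/z$ gives
\begin{equation}\label{onestep}
E_{d,k+1}(\nu)^2\le\ell_{d,k}(z)\,E_{d,k}(\nu)^2\qquad\text{for all }d\in D_k.
\end{equation}
Moreover, there is a probability vector $(\pi_z)_{z\in Z^+}$, independent of $d$, such that
\begin{equation}\label{average}
\sum_{z\in Z^+}\pi_z\,\ell_{d,k}(z)\le2\qquad\text{for all }d\in D_k.
\end{equation}
\end{theorem}
\begin{proof}
Fix $d\in D_k$ and write $P=P_{d,k}$, $R=R_k$. Both have degree at most $k$. Since $d\ge m$ and $2m\ge k+1$, we have
\begin{equation}\label{degree}
W_{m,k}=W_{d,k}W_{m,d},\qquad 1+\deg W_{m,d}=d-m+1\le2d-k .
\end{equation}
Also $\|R\|_\nu^2=\sum_{z\in Z}w_zR(z)^2$, by \eqref{radau} and $R(0)=0$.

Suppose first that $R$ vanishes on $Z$. Then $\|R\|_\nu=0$, so $W_{m,k}$ vanishes on $\operatorname{supp}\nu$. By \eqref{degree}, the polynomial $(1-\lambda/z)W_{m,k}$ belongs to $\QQ_{d,k+1}\subset\QQ_{d,k}$. Hence $E_{d,k}(\nu)=E_{d,k+1}(\nu)=0$, all losses equal one, and any $\pi$ will do.

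Otherwise $R(z)\ne0$ on $Z^+$. By \eqref{degree}, $P+tR\in\QQ_{d,k}$ for all real $t$, so the minimality of $P$ gives $\int PR\,d\nu=0$. The polynomial
\[
P^z=P-\frac{P(z)}{R(z)}R
\]
belongs to $\QQ_{d,k}$ and vanishes at $z$. Its factor $W_{d,k}$ divides $R$ and so does not vanish at $z$. Thus $1-\lambda/z$ divides the other factor, which means that $P^z\in\QQ_{d,k+1}$. By orthogonality,
\[
E_{d,k+1}(\nu)^2\le\|P^z\|_\nu^2=\|P\|_\nu^2+\frac{P(z)^2}{R(z)^2}\|R\|_\nu^2 .
\]
By \eqref{radau} we have $\sum_{z\in Z}w_zP(z)^2\le\|P\|_\nu^2$. In particular $P(z)=0$ if $\|P\|_\nu=0$, so \eqref{onestep} holds in all cases. Finally, take $\pi_z=w_zR(z)^2/\|R\|_\nu^2$. If $\|P\|_\nu=0$, the sum in \eqref{average} is one. If not, it equals $1+\sum_{z\in Z^+}w_zP(z)^2/\|P\|_\nu^2\le2$.
\end{proof}

\subsection{A stepsize computed from the BB stepsizes}

Now let $f\in\F$ be arbitrary. We need a measure to put in place of $\nu$. Set $G_{ij}=g_i\tr g_j/\|g_0\|^2$. From $s_j=-\alpha_jg_j$, $g_{j+1}=g_j+y_j$ and \eqref{bb}, we get $G_{00}=1$ and
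\begin{equation}\label{gram}
G_{j,j+1}=\Big(1-\frac{\alpha_j}{\alpha_{j+1}^{BB1}}\Big)G_{jj},\qquad
G_{j+1,j+1}=\Big(1-\frac{2\alpha_j}{\alpha_{j+1}^{BB1}}+\frac{\alpha_j^2}{\alpha_{j+1}^{BB1}\alpha_{j+1}^{BB2}}\Big)G_{jj}.
\end{equation}
For a quadratic, $G_{ij}=\int p_ip_j\,d\sigma$. The polynomials
\begin{equation}\label{basis}
p_0^2,\ p_0p_1,\ p_1^2,\ \dots,\ p_{k-1}p_k,\ p_k^2
\end{equation}
have degrees $0,1,\dots,2k$, so \eqref{gram} then determines the moments of $\sigma$ up to order $2k$, as in \cite{ZGY}. For a general $f$ the numbers $G_{ij}$ need not come from any measure, and we fit one. The \emph{BB model} $\nu_k$ is a probability measure on $[\mu,L]$ that minimizes
\begin{equation}\label{fitbb}
\max_{0\le i,j\le k,\ |i-j|\le1}\Big|\int p_ip_j\,d\nu-G_{ij}\Big| .
\end{equation}
It uses only the past stepsizes and the BB stepsizes. If the gradients are stored, we may use instead the \emph{Gram model} $\nu_k$, which minimizes
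\begin{equation}\label{fitgram}
\max_{c\in\R^{k+1},\ \|c\|\le1}\bigg|\,\Big\|\sum_{j=0}^kc_jp_j\Big\|_\nu-\frac{\|\sum_{j=0}^kc_jg_j\|}{\|g_0\|}\bigg|
\end{equation}
over the same measures. We set $\gamma=1/2$ for the BB model and $\gamma=1$ for the Gram model. Each objective is a continuous function of the moments of order $1,\dots,2k$, which range over a compact convex set. Minimizers therefore exist, and the size of these problems does not depend on $n$.

Algorithm \ref{alg} selects a node by minimizing a weighted sum of the losses. A window that has suffered large losses receives a large weight. Ties are broken by any fixed rule.

\begin{algorithm}[ht]
\caption{A gradient method with stable quadratic termination}\label{alg}
\begin{algorithmic}
\STATE Given $x_0$, set $\alpha_0=1/L$, $x_1=x_0-\alpha_0g_0$ and $k=1$.
\WHILE{$g_k\ne0$}
\STATE Compute the moments of $\nu_k$, and from them $Z^+$ and the losses \eqref{loss}. Set $u_k=1$.
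\STATE Choose $z_k\in Z^+$ to minimize $\sum_{d\in D_k}u_d\,\ell_{d,k}(z)$.
\STATE Set $\alpha_k=1/z_k$ and $x_{k+1}=x_k-\alpha_kg_k$.
\STATE Replace $u_d$ by $u_d\,\ell_{d,k}(z_k)/2$ for each $d\in D_k$, and increase $k$ by one.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The individual nodes can be very sensitive to errors in the data. The analysis needs only norms of polynomials, and these are stable. From now on, $C$ denotes constants depending only on $d$ and $\kappa$.

\begin{lemma}\label{lemmodel}
Let $f\in\F$ and $d\ge1$. Let $A$ be symmetric with spectrum in $[\mu,L]$ and spectral measure $\sigma$ at $g_0/\|g_0\|$, and define $\varepsilon$ by \eqref{defect}. Then
\begin{equation}\label{track}
\|g_j\|\le\kappa^j\|g_0\|,\qquad\|g_j-p_j(A)g_0\|\le C\varepsilon\|g_0\|\qquad(0\le j\le2d),
\end{equation}
and
\begin{equation}\label{close}
\big|\,\|P\|_{\nu_k}-\|P\|_\sigma\big|\le C\varepsilon^\gamma\qquad(P\in\PP_d,\ d\le k<2d).
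\end{equation}
\end{lemma}
\begin{proof}
After dividing $f$, $A$ and $\lambda$ by $\mu$ and multiplying the stepsizes by $\mu$, we may assume $\mu=1$. We have $g_{j+1}=(I-\alpha_jH_j)g_j$ with $H_j=\int_0^1\nabla^2f(x_j+ts_j)\,dt$, and also $g_{j+1}=(I-\alpha_jA)g_j+(y_j-As_j)$. Together with \eqref{factor}, these identities give \eqref{track} by induction.

The lists $p_0,\dots,p_k$ and \eqref{basis} are triangular with respect to the monomials. Their coefficients are bounded by $C$, and their leading coefficients have modulus at least $\kappa^{-2k}$. Hence, for $P\in\PP_d$ and $k\ge d$, the coordinates of $P$ in the first list and those of $P^2$ in the second are bounded by $C$.

By \eqref{track}, the objective \eqref{fitgram} is at most $C\varepsilon$ at $\nu=\sigma$. It is therefore at most $C\varepsilon$ at the Gram model. Inserting the coordinates of $P$ and using the triangle inequality gives \eqref{close} with $\gamma=1$.

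By \eqref{track} and $\|p_j(A)\|\le\kappa^j$, the objective \eqref{fitbb} is also at most $C\varepsilon$ at $\sigma$, and therefore at the BB model. Inserting the coordinates of $P^2$ gives $|\,\|P\|_{\nu_k}^2-\|P\|_\sigma^2|\le C\varepsilon$. Since $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$, we obtain \eqref{close} with $\gamma=1/2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thmain}
Apply Algorithm \ref{alg} to $f\in\F$ from any starting point. For every $d\ge1$ and every symmetric matrix $A$ with spectrum in $[\mu,L]$,
\[
\|g_{2d}\|\le\sqrt{2^d(2d-1)}\;\frac{(\kappa-1)^d}{\kappa}\,\rho_d(A,g_0)+C\varepsilon^\gamma\|g_0\|,
\]
where $\varepsilon$ is given by \eqref{defect} and $C$ depends only on $d$ and $\kappa$.
\end{theorem}
\begin{proof}
We may assume that $g_0,\dots,g_{2d-1}$ are nonzero. All stepsizes lie in $[1/L,1/\mu]$, because the nodes lie in $[\mu,L]$. By \eqref{average} and the choice of $z_k$,
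\[
\sum_{i\in D_k}u_i\,\ell_{i,k}(z_k)\le\sum_{z\in Z^+}\pi_z\sum_{i\in D_k}u_i\,\ell_{i,k}(z)\le2\sum_{i\in D_k}u_i .
\]
So the update of the weights does not increase their sum. Each iteration creates one weight equal to one, and hence $u_1+\dots+u_k\le k$ after iteration $k$. The weight $u_d$ is updated exactly at the iterations $k=d,\dots,2d-1$. Writing $\ell_k=\ell_{d,k}(z_k)\ge1$, we conclude that
\begin{equation}\label{product}
\Lambda:=\prod_{k=d}^{2d-1}\ell_k\le2^d(2d-1).
\end{equation}

Let $\Delta=C\varepsilon^\gamma$ be the bound in \eqref{close}, and let $d\le k<2d$. By Lemma \ref{lemroots}, we have $|E_{d,j}(\nu_k)-E_{d,j}(\sigma)|\le\Delta$ for $j=k,k+1$. Theorem \ref{thstep} with $\nu=\nu_k$ therefore gives
\[
E_{d,k+1}(\sigma)\le\sqrt{\ell_k}\,E_{d,k}(\nu_k)+\Delta\le\sqrt{\ell_k}\,\big(E_{d,k}(\sigma)+2\Delta\big).
\]
Iterating this inequality and using \eqref{ends}, we find
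\[
\|W_{d,2d}\|_\sigma\le\sqrt{\Lambda}\,\Big(\frac{\rho_d(A,g_0)}{\|g_0\|}+2d\Delta\Big).
\]
By \eqref{track},
\[
\|g_{2d}\|\le\|p_d(A)\|\,\|W_{d,2d}\|_\sigma\|g_0\|+C\varepsilon\|g_0\|,
\]
and by \eqref{factor},
\[
\|p_d(A)\|\le\|I-\alpha_0A\|\,(\kappa-1)^{d-1}\le(\kappa-1)^d/\kappa .
\]
Finally, $\|y_j-As_j\|\le(L-\mu)\|s_j\|\le\kappa\|g_j\|$ shows that $\varepsilon\le C$, so $\varepsilon\le C\varepsilon^\gamma$. The theorem now follows from \eqref{product}.
\end{proof}

\begin{remark}\label{remfixed}
If one value of $d$ is prescribed, the factor $K_d$ in \eqref{main} can be replaced by one. Take $d$ steps of size $1/L$, and choose the next $d$ stepsizes so that $W_{d,2d}$ minimizes $\|\cdot\|_{\nu_d}$ over $\PP_d$. Then $\|p_d(A)\|\le1$, and Lemmas \ref{lemroots} and \ref{lemmodel} give $\|W_{d,2d}\|_\sigma\le E_{d,d}(\sigma)+2\Delta$. Hence
\[
\|g_{2d}\|\le\rho_d(A,g_0)+C\varepsilon^\gamma\|g_0\|.
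\]
On a quadratic this is a harmonic Ritz sweep of \cite{Fletcher}. Theorem \ref{thkappa} below shows that the factor $(\kappa-1)^d/\kappa$ is unavoidable when all $d$ are to be served at once.
\end{remark}

\section{A gradient method for unconstrained optimization}\label{secunc}

\subsection{Quadratic optimization}

For a quadratic, no fitting and no spectral bounds are needed. The moments of $\nu_k=\sigma$ follow from \eqref{gram} and \eqref{basis} by forward substitution, for any first stepsize $\alpha_0>0$.

\begin{corollary}\label{corquad}
Let $f$ be a quadratic whose Hessian $A$ is positive definite with condition number $\kappa_A$. Run Algorithm \ref{alg} with $\nu_k=\sigma$ and any $\alpha_0>0$. Then, for all $d\ge1$,
\[
\|g_{2d}\|\le\sqrt{2^d(2d-1)}\;\|I-\alpha_0A\|\,(\kappa_A-1)^{d-1}\rho_d(A,g_0).
\]
In particular, $g_{2d}=0$ if $A$ has at most $d$ distinct eigenvalues.
\end{corollary}
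\begin{proof}
Repeat the proof of Theorem \ref{thmain} with $\varepsilon=\Delta=0$, taking for $\mu$ and $L$ the extreme eigenvalues of $A$. The stepsize $\alpha_0$ belongs to no window $W_{d,k}$ with $d\ge1$, so it affects only the bound on $\|p_d(A)\|$.
\end{proof}

\begin{remark}
Here $\alpha_1=\alpha_1^{BB2}$. If $n=2$ and $g_0$ is not an eigenvector, then $\alpha_2$ and $\alpha_3$ are the reciprocals of the two eigenvalues, that is, the two roots of the quadratic equation in \cite{HDL}. Any step of the BB method may serve as the step from $x_0$ to $x_1$, and termination follows within three more steps, as in \cite{HDL}.
\end{remark}

\begin{remark}
Suppose that there are $c_1,\dots,c_d\in[\mu,L]$ such that every eigenvalue $\lambda\in[\mu,L]$ of $A$ satisfies $|1-\lambda/c_i|\le\eta$ for some $i$. The polynomial $\prod_i(1-\lambda/c_i)$ shows that $\rho_d(A,g_0)\le\eta(\kappa-1)^{d-1}\|g_0\|$. So Algorithm \ref{alg} gives $\|g_{2d}\|\le C\eta\|g_0\|$ in any dimension, without being told the number, positions or widths of the clusters.
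\end{remark}

\subsection{Unconstrained optimization}

Let $x^*$ be the minimizer of $f$, and let $d_*\le n$ be the number of distinct eigenvalues of $\nabla^2f(x^*)$.

\begin{theorem}\label{thorder}
Let $f\in\F_M$ and $d\ge d_*$. From every starting point, Algorithm \ref{alg} satisfies
\[
\|g_{2d}\|\le C\Big(\frac{M\|g_0\|}{\mu^2}\Big)^{\gamma}\|g_0\|,
\]
where $C$ depends only on $d$ and $\kappa$. In particular, $2n$ steps give order $3/2$ with the BB model and order two with the Gram model.
\end{theorem}
\begin{proof}
Take $A=\nabla^2f(x^*)$, so that $\rho_d(A,g_0)=0$. By \eqref{track} and strong convexity, $\|x_j-x^*\|\le\kappa^{2d}\|g_0\|/\mu$ for $j\le2d$, and $\|s_j\|$ obeys the same bound for $j<2d$. Since
\[
y_j-As_j=\int_0^1\big(\nabla^2f(x_j+ts_j)-A\big)s_j\,dt,
\]
we get $\varepsilon\le\kappa^{4d}M\|g_0\|/\mu^2$. Now apply Theorem \ref{thmain}.
\end{proof}

If the Hessian is merely continuous, the same proof gives $\|g_{2d}\|=o(\|g_0\|)$ as $x_0\to x^*$. Restarting turns Theorem \ref{thorder} into a global rate. Every step of Algorithm \ref{algrestart} has the form \eqref{iter} with a stepsize in $[1/L,1/\mu]$. No iterate is discarded and no function value is used.

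\begin{algorithm}[ht]
\caption{A restarted gradient method for unconstrained optimization}\label{algrestart}
\begin{algorithmic}
\WHILE{the current gradient norm $\delta$ exceeds the tolerance $\tau$}
\STATE Start Algorithm \ref{alg} afresh from the current point.
\STATE Stop it when $k=2n$ or $\|g_k\|\le\min\{\delta/2,\ \delta^{1+\gamma}|\log\delta|\}$.
\STATE As long as the gradient norm exceeds $\delta/2$, take steps of size $1/L$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thglobal}
For $f\in\F_M$ and $0<\tau<1/e$, Algorithm \ref{algrestart} stops after at most
\[
2d_*\log_{1+\gamma}\log(1/\tau)+N_0
\]
gradient steps, where $N_0$ depends only on $n,\mu,L,M$ and the initial gradient norm.
\end{theorem}
\begin{proof}
A step of size $1/L$ multiplies the gradient norm by at most $1-1/\kappa$. By \eqref{track}, every cycle therefore halves $\delta$ within $2n+\lceil\kappa\log(2\kappa^{2n})\rceil$ steps. Choose $\delta_0$, depending only on $n,\mu,L,M$, so small that for $\delta\le\delta_0$ the bound of Theorem \ref{thorder} with $d=d_*$ is at most $\delta^{1+\gamma}|\log\delta|$, and this in turn is at most $\delta/2$. After a bounded number of steps we have $\delta\le\delta_0$.

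From then on each cycle has at most $2d_*$ steps, and the successive values $v_i$ of $\log(1/\delta)$ satisfy
\[
v_{i+1}\ge(1+\gamma)v_i-\log v_i\ge(1+\gamma)v_i\Big(1-\frac{\log v_i}{v_i}\Big).
\]
If $\delta_0$ is small enough, then $0<(\log v_i)/v_i\le\gamma/2$, and the first inequality gives $v_{i+1}\ge(1+\gamma/2)v_i$. Hence $\sum_i(\log v_i)/v_i$ is bounded by an absolute constant. The second inequality now yields $v_i\ge c(1+\gamma)^i$ with an absolute $c>0$, which proves the theorem.
\end{proof}

\section{Lower bounds for gradient methods}\label{seclow}

In this section a \emph{rule} is any deterministic way of choosing a real number $\alpha_k$ from $x_j$, $f(x_j)$ and $g_j$ for $j\le k$. It may know $n,\mu,L,M$ and has unlimited memory. We take $x_0=0$. The proofs use resisting oracles in the tradition of \cite{NY}.

We begin with three tools. First, the identity $\lambda(1-\alpha\lambda')-\lambda'(1-\alpha\lambda)=\lambda-\lambda'$ gives
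\begin{equation}\label{sep}
\max\{|1-\alpha\lambda|,\ |1-\alpha\lambda'|\}\ge\frac{|\lambda-\lambda'|}{\lambda+\lambda'}\qquad(\alpha\in\R,\ \lambda,\lambda'>0).
\end{equation}
So for any finite set of positive numbers there is $\omega\in(0,1)$ such that each real $\alpha$ satisfies $|1-\alpha\lambda|<\omega$ for at most one member $\lambda$. We then say that $\alpha$ \emph{hits} $\lambda$.

Second, let $\varphi$ be a fixed smooth function that equals one for $\|x\|\le1/2$ and zero for $\|x\|\ge1$. For a center $\bar x$, a radius $\xi$ and a unit vector $v$, put
\begin{equation}\label{bump}
h(x)=bM\xi^2\,\varphi\big((x-\bar x)/\xi\big)\,v\tr(x-\bar x).
\end{equation}
By scaling, we can fix $b=b(n)>0$ so that $\|\nabla^2h\|\le M\xi$ and $\|\nabla^3h\|\le M$. The function $h$ and its derivatives vanish outside the open ball $B(\bar x,\xi)$, while $\nabla h=bM\xi^2v$ on $B(\bar x,\xi/2)$.

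Third, let $J$ be a symmetric tridiagonal matrix with diagonal entries $t_1,\dots,t_n$ and off-diagonal entries $\beta_1,\dots,\beta_{n-1}>0$. Let $J_j$ be its leading $j\times j$ block, and for $\delta>0$ consider
\begin{equation}\label{jacobi}
f(x)=\tfrac12x\tr Jx+\delta\,e_1\tr x .
\end{equation}

\begin{lemma}\label{lemjacobi}
For a given rule and $\delta$, the stepsizes $\alpha_0,\dots,\alpha_{j-1}$ on \eqref{jacobi} depend only on the entries $t_i,\beta_i$ with $i<j$. The eigenvalues of $J_j$ are simple, and its eigenvectors have nonzero first components. Two matrices $J_j$ that differ only in $t_j$ have no common eigenvalue.
\end{lemma}
\begin{proof}
By induction, $x_i\in\operatorname{span}\{e_1,\dots,e_i\}$, and $x_i,f(x_i),g_i$ involve only entries of index at most $i$. This proves the first claim. By the three term recurrence, an eigenvector is determined by its first component, and also by its last. Hence both components are nonzero and the eigenvalues are simple. If $u,u'$ were eigenvectors with the same eigenvalue for $t_j\ne t_j'$, then $0=u\tr(J_j-J_j')u'=(t_j-t_j')u_ju_j'\ne0$.
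\end{proof}

\subsection{The number of steps and the order}

\begin{theorem}\label{thsteps}
There is $c>0$, depending only on $n,\mu,L$, such that the following hold for every rule and every $\delta>0$.
\begin{itemize}
\item[(i)] For some quadratic in $\F$ with $\|g_0\|=\delta$, we have $\|g_j\|\ge c\delta$ for all $j\le2n-1$.
\item[(ii)] If $M\delta\le c$, then for some function in $\F_M$ with $\|g_0\|=\delta$, we have $\|g_{2n}\|\ge cM\delta^2$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $n+1$ matrices $J$ that differ only in $t_n$ and have spectra in $(\mu,L)$. Their $n(n+1)$ eigenvalues are distinct; choose $\omega$ for this set. The stepsizes $\alpha_0,\dots,\alpha_{n-1}$ are the same for all these matrices, so for one of them they hit no eigenvalue. For that matrix, some eigenvalue is also missed by the $n-1$ stepsizes $\alpha_n,\dots,\alpha_{2n-2}$. If $u$ is its unit eigenvector, then $\|g_j\|\ge\omega^{2n-1}|u_1|\delta$ for $j\le2n-1$. This proves (i) with a constant $c_0$ independent of the rule and of $\delta$.

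Let $f$ be this quadratic and put $\xi=c_0\delta/L$. None of $x_0,\dots,x_{2n-1}$ lies in $B(x^*,\xi)$. Take $h$ from \eqref{bump} with center $x^*$ and any $v$. If $M\delta$ is small, then $f+h\in\F_M$, and the rule produces the same points $x_0,\dots,x_{2n}$ on $f$ and on $f+h$. If $\|x_{2n}-x^*\|\ge\xi/2$, then $\|\nabla f(x_{2n})\|\ge\mu\xi/2$. Otherwise the two gradients at $x_{2n}$ differ by a vector of norm $bM\xi^2$, so one of them has norm at least $bM\xi^2/2$. In both cases (ii) holds for a sufficiently small $c$.
\end{proof}

Taking $n=d$ in (i) shows that \eqref{main} fails with $2d-1$ in place of $2d$, for every rule and all constants. By (ii), no exponent $\gamma>1$ is possible. The three and five step results of \cite{Yuan,XLSY} are consistent with (i), since exact line searches supply additional information.

\subsection{The dependence on the condition number}

\begin{theorem}\label{thkappa}
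Let $n=d+1$ with $d\ge1$. Suppose that a rule satisfies $\|g_{2j}\|\le B_j\,\rho_j(\nabla^2f,g_0)$ for $j=1,\dots,d$ on all quadratics $f\in\F$, with finite constants $B_j$. Then
\[
B_d\ge\frac1{6d}\,\frac{(\kappa-1)^d}{\kappa}.
\]
\end{theorem}
\begin{proof}
Scale so that $\mu=1$, and use \eqref{jacobi} with $\delta=1$. Fix $z\in(1,\kappa)$ and $\eta>0$ with $1+6\eta<z<\kappa-\eta$. Call $J$ admissible if $t_{d+1}=z$ and
\[
t_j\in(1+2\eta,1+3\eta),\qquad\beta_j\in(0,\eta)\qquad(1\le j\le d).
\]
By Gershgorin's theorem, the spectra of $J_1,\dots,J_d$ then lie in $S=(1,1+5\eta)$. The matrix $J$ has $d$ eigenvalues in $S$ and one eigenvalue $z'\in(z-\eta,z+\eta)$.

We choose $t_1,\beta_1,\dots,t_d,\beta_d$ in turn so that $\alpha_1,\dots,\alpha_{2d-1}$ are reciprocals of points of $S$. At stage $j$, the polynomial $p_j$ is already fixed by Lemma \ref{lemjacobi}. By the same lemma, we can choose $t_j$ so that $p_j$ vanishes at none of the eigenvalues $\theta_1,\dots,\theta_j$ of $J_j$. We claim that if $\beta_j$ is small enough, then $\alpha_j,\dots,\alpha_{2j-1}$ are reciprocals of points of $S$ for every admissible choice of the later entries.

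Suppose not. Then there is a sequence of counterexamples with $\beta_j\to0$, and along a subsequence $J$ converges to a block diagonal matrix with leading block $J_j$. Put $\chi(\lambda)=\prod_{i=1}^j(1-\lambda/\theta_i)$. Then $\rho_j(J,e_1)\le\|\chi(J)e_1\|\to0$, and the hypothesis gives
\[
\int p_j^2\,W_{j,2j}^2\,d\sigma=\|g_{2j}\|^2\to0,
\]
where $\sigma$ is the spectral measure of $J$ at $e_1$. These measures have at most $d+1$ atoms. They converge weakly to the spectral measure of $J_j$, which has positive mass at each $\theta_i$. So there are atoms $\lambda_i\to\theta_i$ whose masses stay bounded away from zero. As $p_j(\theta_i)\ne0$, it follows that $W_{j,2j}(\lambda_i)\to0$. Since $W_{j,2j}$ has degree at most $j$ and equals one at zero, Lagrange interpolation at $0,\lambda_1,\dots,\lambda_j$ shows that its coefficients converge to those of $\chi$. Hence the stepsizes $\alpha_j,\dots,\alpha_{2j-1}$ converge, up to order, to $1/\theta_1,\dots,1/\theta_j$. As $S$ is open, this is a contradiction, and the claim is proved.

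The index ranges $j,\dots,2j-1$ for $j=1,\dots,d$ cover $1,\dots,2d-1$. For the matrix so constructed, let $a>0$ be the modulus of the first component of the unit eigenvector for $z'$. The polynomial whose roots are the other $d$ eigenvalues shows that $\rho_d(J,e_1)\le a(z'-1)^d$. On the other hand,
\[
\|g_{2d}\|\ge a\,|1-\alpha_0z'|\Big(\frac{z'}{1+5\eta}-1\Big)^{2d-1}.
\]
The stepsize $\alpha_0$ does not depend on $J$. Dividing and letting $\eta\to0$, we obtain $B_d\ge|1-\alpha_0z|(z-1)^{d-1}$ for all $z\in(1,\kappa)$, and by continuity for $z\in[1,\kappa]$.

Apply this at $z=\kappa$ and at $z=\kappa-(\kappa-1)/d$. At both points $(z-1)^{d-1}\ge(\kappa-1)^{d-1}/e$. By \eqref{sep}, at one of them $|1-\alpha_0z|\ge(\kappa-1)/(2d\kappa)$. Since $2e<6$, the theorem follows.
\end{proof}

Thus, for every $\kappa>1$, the constant $K_d$ in \eqref{main} is optimal up to the factor $9d^{3/2}2^{d/2}$, which does not depend on $\kappa$.

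\subsection{The total number of iterations}

Theorem \ref{thsteps} concerns the start of a run. A rule that keeps all its past information might do better later. With bounded stepsizes, it can gain asymptotically at most a factor of two over Algorithm \ref{algrestart} with the Gram model.

\begin{theorem}\label{thlong}
Let $M,\delta,\bar\alpha>0$, and consider a rule with $|\alpha_k|\le\bar\alpha$. For every $\tau\in(0,1/e)$ there is $f\in\F_M$ with $\|g_0\|=\delta$ on which the rule needs at least $n\log_2\log(1/\tau)-N_1$ steps to reach $\|g_k\|\le\tau$. Here $N_1$ depends only on $n,\mu,L,M,\delta,\bar\alpha$.
\end{theorem}
\begin{proof}
Fix a diagonal matrix $A$ with distinct eigenvalues in $(\mu,L)$, and choose $\omega$ for its spectrum. Put
\[
\zeta=\frac{1}{8(1+\bar\alpha L)^n},\qquad c_1=\frac{\omega^{n-1}bM}{L\sqrt n},\qquad c=\zeta^{2n}c_1 .
\]
Call $(k,r)$ \emph{attainable} if there is a $C^\infty$ function $f\in\F_M$ with $\|g_0\|=\delta$ whose Hessian equals $A$ on $B(x^*,r)$ and for which $x_0,\dots,x_k$ lie outside this ball. The property persists when $k$ or $r$ is decreased. A quadratic shows that $(0,r_0)$ is attainable if $r_0\le\delta/L$. We also take $r_0$ so small that $c_1r_0\le1/4$, $bMr_0\le\zeta\mu$, and $Mr_0$ is less than the distance from the spectrum of $A$ to $\{\mu,L\}$.

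We show that if $(k,r)$ is attainable and $r\le r_0$, then so is $(k+n,cr^2)$. If $\|x_l-x^*\|\ge\zeta^{l-k}r$ for $l=k+1,\dots,k+n$, the same $f$ works, because $cr^2\le\zeta^nr$. Otherwise let $l$ be the first index for which this fails, and put $\xi=\zeta^{l-k-1}r\ge\zeta^nr$. Then $x_0,\dots,x_{l-1}$ lie outside $B(x^*,\xi)$, and $\|x_l-x^*\|<\zeta\xi$.

Let $\hat f=f+h$, where $h$ is given by \eqref{bump} with center $x^*$, and $v$ has entries $\pm1/\sqrt n$ with the signs of the entries of $\nabla f(x_l)$. The Hessian of $f$ is constant on $B(x^*,\xi)$, so $\hat f\in\F_M$. The points $x_0,\dots,x_l$ and the gradient $g_0$ are unchanged, and every entry of $\nabla\hat f(x_l)$ has modulus at least $bM\xi^2/\sqrt n$.

The function $\hat f$ has Hessian $A$ on $B(x^*,\xi/2)$. Its minimizer is $\hat x=x^*-bM\xi^2A^{-1}v$, which is within $\zeta\xi$ of $x^*$. Inside this ball each step multiplies the distance to $\hat x$ by at most $1+\bar\alpha L$. Since $\|x_l-\hat x\|<2\zeta\xi$, the iterates $x_l,\dots,x_{l+n-1}$ on $\hat f$ stay in $B(\hat x,\xi/4)\subset B(x^*,\xi/2)$. The $n-1$ stepsizes joining them miss some eigenvalue of $A$, and hence
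\[
\|x_j-\hat x\|\ge\|\nabla\hat f(x_j)\|/L\ge c_1\xi^2\qquad(l\le j\le l+n-1).
\]
The earlier iterates are at distance at least $\xi/2$ from $\hat x$, and $c_1\xi^2\le\xi/4$. So $(l+n-1,c_1\xi^2)$ is attainable, and therefore $(k+n,cr^2)$ is.

By induction, $(in,r_i)$ is attainable for all $i$, with $r_i=(cr_0)^{2^i}/c$. For the corresponding function, $\|g_j\|\ge\mu r_i$ for all $j\le in$. Finally, $\mu r_i>\tau$ as long as $2^i\log(1/(cr_0))<\log(\mu/(c\tau))$, which gives the stated bound.
\end{proof}

\section{Conclusion and discussion}\label{secend}

The two dimensional termination property of \cite{HDL} extends to an inequality that holds in every dimension, for all degrees at once, and for nonquadratic functions. BB stepsizes carry enough information for $2n$-step convergence of order $3/2$. With stored gradients the order is two, and neither this order nor the number of steps can be improved.

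Some questions remain. We do not know the best order attainable in $2n$ steps from BB stepsizes alone; our results place it between $3/2$ and $2$. A factor of two separates Theorems \ref{thglobal} and \ref{thlong}, and a factor depending on $d$ separates Theorems \ref{thmain} and \ref{thkappa}. Our rule also uses more than that of \cite{HDL}: it needs all BB stepsizes since the last restart and, for nonquadratic functions, the bounds $\mu$ and $L$. The analysis assumes that the small subproblems are solved exactly, and the constant $C$ obtained from the proof grows rapidly with $d$ and $\kappa$. We have not studied the numerical performance of the method.

\end{document}
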